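# Finite-Width Neural Tangent Kernels from a Single Vertex

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite-width effects in neural network training are governed by the joint statistics of the preactivations, the neural tangent kernel (NTK) and its descendants, the dNTK and ddNTKs. Guillen, Misof and Gerken introduced Feynman rules for these statistics, and their main theorem states that the rules are complete to all orders in 1/width. We give a short, self-contained proof. The derivatives of the network along independent Gaussian directions in parameter space are conditionally Gaussian in every layer, and every tensor of the theory is a cumulant of their conditional covariance. All cubic vertices then follow from one formula, and one Taylor expansion produces the diagrams together with error bounds. The argument treats all tensors at once and supplies vertices that the original list omits.

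## 1 Introduction

At infinite width, the NTK of a multilayer perceptron (MLP) is deterministic and stays fixed during training [3]. At finite width $n$, it fluctuates and evolves. The first corrections in $1/n$ are encoded in the preactivation tensor $V$ and in ten further tensors $D,F,A,B,P,Q,R,S,T,U$, each with its own layer-wise recursion [4, 5].

Guillen, Misof and Gerken [1] organized these recursions into Feynman diagrams. The three theorems of their Section 4 assert that the diagrams give the recursions for $D,F,A,B$, that they give those for $P,\dots,U$, and that they describe all statistics to all orders. The first two are proved tensor by tensor, by comparing diagrams with formulas computed in [5]. For the third, the argument is outlined for $V$ and $D$, and the other tensors are left to analogy. The conditional Gaussian method used for preactivations is set aside there because the NTK is quadratic in the weights.

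That method does apply after one change of variables. If $\xi$ is a standard Gaussian vector in parameter space, then
$$\nabla z_1\cdot\nabla z_2=\mathbb E_\xi\big[(\xi\cdot\nabla z_1)(\xi\cdot\nabla z_2)\big].$$
Given the earlier layers, $\xi\cdot\nabla z$ is *linear* in the last layer's weights and components of $\xi$. It is therefore conditionally Gaussian, just like $z$.

This article contributes the following.

- We derive the Feynman rules and prove their completeness to all orders, with a remainder estimate. The tools are the moment–cumulant formula, Wick's theorem, Gaussian interpolation and Taylor's theorem. No result of [1] or [5] is used.
- We obtain all eleven recursions at order $1/n$ from a single two-term identity.
- We identify two places where the printed rules must be supplemented for the all-order statement to hold.

## 2 Related Work

The layer-wise $1/n$ expansion was introduced by Yaida [4] and extended to the NTK and its descendants in [5]. Banta et al. [6] derived diagrams for preactivations from conditional Gaussianity. Guillen and Gerken [2] carried the rules of [1] over to orthogonal weights. Graphs that record contractions of parameter derivatives appear in Dyer and Gur-Ari [7].

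The closest rigorous work is that of Hanin [8], who bounded the cumulants of preactivations and their *input* derivatives to all orders. We take from it the idea of expanding around a deterministic covariance and inducting over layers. The expression of preactivation cumulants through cumulants of the conditional covariance appears in [8] and in Nica and Ortmann [9]. Random probe vectors are the standard device of trace estimation [10, 11], and the passage from all diagrams to connected ones is the classical linked-cluster argument. A link between the NTK and kernels of networks with correlated weights appears in [12].

What we add is the exact reduction of NTK, dNTK and ddNTK cumulants to the conditionally Gaussian setting (Steps 1, 2 and 5 of Appendix B). We are not aware of an earlier use of this reduction.

## 3 Finite-Width Statistics of the NTK

As in [1], we consider the MLP
$$z^{(\ell+1)}_{i,\alpha}=\frac1{\sqrt{n_\ell}}\sum_{j=1}^{n_\ell}W^{(\ell+1)}_{ij}\,\sigma(z^{(\ell)}_{j,\alpha}),\qquad W^{(\ell+1)}_{ij}\sim\mathcal N(0,C_W^{(\ell+1)})\ \text{independent}.$$
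In the first layer, the input $x_{j,\alpha}$ replaces $\sigma(z_{j,\alpha}^{(0)})$. The *sample index* $\alpha$ runs over finitely many fixed inputs, and $i,j$ are *neural indices*. The depth is fixed, $n$ is the smallest hidden width, and constants in $O(\cdot)$ do not depend on the widths.

We abbreviate $C=C_W^{(\ell+1)}$ and $\sigma_\alpha=\sigma(z_\alpha)$, and write $\langle\cdot\rangle_K$ for the centered Gaussian expectation with covariance $K$. The infinite-width kernels start from $\Theta^{(1)}_{\alpha\beta}=x_\alpha\cdot x_\beta/n_0$ and $K^{(1)}=C_W^{(1)}\Theta^{(1)}$, and obey
$$K^{(\ell+1)}_{\alpha\beta}=C\langle\sigma_\alpha\sigma_\beta\rangle_{K^{(\ell)}},\qquad \Theta^{(\ell+1)}_{\alpha\beta}=\langle\Omega_{\alpha\beta}\rangle_{K^{(\ell)}},\qquad \Omega_{\alpha\beta}=\sigma_\alpha\sigma_\beta+C\,\Theta^{(\ell)}_{\alpha\beta}\sigma'_\alpha\sigma'_\beta .\tag{1}$$

Regularity is left implicit in [1]. We assume either of the following.

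- **(S)** The function $\sigma$ is smooth, and it and all its derivatives are polynomially bounded. The inputs are arbitrary.
- **(N)** The function $\sigma$ is locally Lipschitz. It and those derivatives that occur in the observables at hand exist almost everywhere and are polynomially bounded. The matrices $K^{(\ell)}$ are invertible.

Under (N), we fix polynomially bounded versions of these derivatives and compute parameter derivatives by the chain rule. This case covers the NTK statistics of ReLU networks.

**Observables.** A *line* is a pair $(\alpha,I)$, where $I$ is a finite set of *colors*. We write $\alpha,\alpha^a,\alpha^{ab},\dots$ for lines. Each color $c$ carries a parameter index $\mu_c$, and the line $(\alpha,I)$ with neural index $i$ stands for $(\prod_{c\in I}\partial/\partial\theta_{\mu_c})\,z_{i,\alpha}$. Multiplying lines and summing over the $\mu_c$ gives the five observables of [1], with numerals as sample indices:

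| $z$ | NTK | dNTK | dd$_{\rm I}$NTK | dd$_{\rm II}$NTK |
|---|---|---|---|---|
| $1$ | $1^a\,2^a$ | $0^{ab}\,1^a\,2^b$ | $0^{abc}\,1^a\,2^b\,3^c$ | $1^{ac}\,2^{bc}\,3^a\,4^b$ |

Regard lines as nodes and colors as edges. Then these observables are *exactly the trees with at most three edges*. A *forest* will mean the lines of a finite list of observables, with disjoint colors for different observables.

**Tensors.** Split a forest with $2k$ lines into pairs $e_1,\dots,e_k$, and give both lines of $e_s$ the neural index $s$. We denote the joint cumulant $\mathbb E^c$ of the resulting observables in layer $\ell$ by
$$\mathcal T^{(\ell)}(e_1,\dots,e_k).$$
It does not depend on $n_\ell$, so we may add neurons to layer $\ell$ if $n_\ell<k$. For $k=1$, it is the mean of $z_\alpha z_\beta$ or of the NTK. For $k\ge2$, the quantities $n_{\ell-1}^{k-1}\mathcal T^{(\ell)}$ are the tensors of [1] and their higher-order generalizations. Those with $k=2$ are:

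| Tensor | $e_1,\ e_2$ | Tensor | $e_1,\ e_2$ |
|---|---|---|---|
| $V$ | $(1,2),\ (3,4)$ | $Q$ | $(0^{ab},1^a),\ (2^b,3)$ |
| $D$ | $(1,2),\ (3^a,4^a)$ | $R$ | $(0^{abc},1^a),\ (2^b,3^c)$ |
| $F$ | $(1,3^a),\ (2,4^a)$ | $S$ | $(1^{ac},2^{bc}),\ (3^a,4^b)$ |
| $A$ | $(1^a,2^a),\ (3^b,4^b)$ | $T$ | $(1^{ac},3^a),\ (2^{bc},4^b)$ |
| $B$ | $(1^a,3^b),\ (2^a,4^b)$ | $U$ | $(1^{ac},4^b),\ (2^{bc},3^a)$ |
| $P$ | $(0^{ab},3),\ (1^a,2^b)$ | | |

## 4 Feynman Diagrams from a Single Vertex

### 4.1 The Feynman Rules

Introduce a variable $z_\alpha^I$ for each line. We call $z_\alpha=z_\alpha^\emptyset$ *solid* and the other variables *dashed*. Let $\mathcal P(I)$ be the set of partitions of $I$, and let $\sigma^{[r]}$ be the $r$-th derivative of $\sigma$. The chain rule is expressed by
$$\sigma_\alpha^I=\sum_{\pi\in\mathcal P(I)}\sigma^{[|\pi|]}(z_\alpha)\,z_\alpha^\pi,\qquad z_\alpha^\pi=\prod_{H\in\pi}z_\alpha^H,\qquad \sigma_\alpha^\emptyset=\sigma_\alpha .$$
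The diagrams for $\mathcal T^{(\ell+1)}(e_1,\dots,e_k)$ are built as follows.

**(i) External lines.** These are the $2k$ lines of the forest.

**(ii) Cubic vertices.** The two lines of $e_s$ meet in a vertex with a neural index $j_s\le n_\ell$, a factor $1/n_\ell$ and a *decoration* $g_{e_s}$. For $e=((\alpha,I),(\beta,J))$,
$$g_e=C\,\sigma_\alpha^I\sigma_\beta^J+\sum_{c\in I\cap J}\sigma_\alpha^{I\setminus c}\,\sigma_\beta^{J\setminus c}.\tag{2}$$

**(iii) Propagators.** The cubic vertices are partitioned into propagators, and all vertices of a propagator have the same neural index. A propagator $H$ stands for the joint Gaussian cumulant $\langle g_{e_s}(z+y):s\in H\rangle^c$, as a function of a shift $y$. The Gaussian law is centered, with
$$\langle z_\alpha z_\beta\rangle=K^{(\ell)}_{\alpha\beta},\qquad\langle z_\alpha^cz_\beta^c\rangle=\Theta^{(\ell)}_{\alpha\beta},$$
and all other covariances zero. Brackets without a subscript refer to this law.

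**(iv) Tensor vertices.** A tensor vertex has $m\ge1$ pairs $f_1,\dots,f_m$ of internal lines, which form a forest. Its value is $\mathcal T^{(\ell)}(f_1,\dots,f_m)$. For $m=1$ (a *quadratic vertex*), the infinite-width value $K^{(\ell)}$ or $\Theta^{(\ell)}$ is subtracted. Each internal line $(\alpha,I)$ ends on a propagator and acts on it as $\partial/\partial y_\alpha^I$. The two lines of a pair end on propagators with the same neural index, possibly the same propagator. Afterwards, all shifts are set to zero.

**(v) Summation.** The $p$ internal pairs of a diagram are numbered, and each pair is ordered. Multiply all factors and divide by $2^pp!$. Sum over $j_1,\dots,j_k$ and over the sample indices and color sets of the internal lines.

A tensor vertex with $m$ pairs has *weight* $w(m)=\max(m-1,1)$. If the weights in a diagram add up to $w$ and the indices $j_1,\dots,j_k$ take $q$ distinct values, the term has *order* $k-q+w$. We write $\langle\partial\Phi\rangle$ for $\partial_y\langle\Phi(z+y)\rangle|_{y=0}$. By Lemma 2, such derivatives also exist under (N).

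Multiplying out (2) gives the vertices and selection rules of [1], with two supplements. First, (2) contains vertices that are missing from the printed list. Second, propagators are connected expectations, which makes no difference at order $1/n$. Appendix C gives the translation and shows that both supplements are needed.

### 4.2 Completeness of the Rules

We begin with the content of the first two theorems of [1]. Put $\Delta g=g-\langle g\rangle$. For an ordered pair of lines $f=(\lambda,\lambda')$, put $\chi_e^f=\frac12\langle\partial_\lambda\partial_{\lambda'}g_e\rangle$.

**Theorem 1.** *The diagrams of order one give the recursions of $V,D,F,A,B,P,Q,R,S,T,U$. All eleven are instances of*
$$\mathcal T^{(\ell+1)}(e_1,e_2)=\frac1{n_\ell}\langle\Delta g_{e_1}\Delta g_{e_2}\rangle+\sum_{f_1,f_2}\chi_{e_1}^{f_1}\chi_{e_2}^{f_2}\,\mathcal T^{(\ell)}(f_1,f_2)+O(n^{-2}).\tag{3}$$

*Proof.* Apply Theorem 2 below with $k=2$ and $M=1$. If $j_1=j_2$, a connected diagram of order one is a single propagator, which gives the first term. If $j_1\ne j_2$, there are two propagators, joined by a tensor vertex that sends one pair to each. The two numberings of the pairs give the factor $2/(2^2\,2!)=1/4$, and the neural sum gives $1-1/n_\ell$. ∎

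For example, $g_{(1,3^a)}=C\sigma_1\sigma_3'z_3^a$, so (3) becomes
$$F^{(\ell+1)}_{1324}=C^2\langle\sigma_1\sigma_2\sigma'_3\sigma'_4\rangle\Theta^{(\ell)}_{34}+\frac{n_\ell}{n_{\ell-1}}C^2\sum_{\gamma,\delta}\langle\partial_\gamma(\sigma_1\sigma_3')\rangle\langle\partial_\delta(\sigma_2\sigma_4')\rangle F^{(\ell)}_{\gamma3\delta4}+O(n_\ell/n^2).$$
Appendix C tabulates the coefficients for the other tensors. The main theorem is the following.

**Theorem 2 (completeness to all orders).** *Assume (S) or (N). In every layer:*

*(a) The joint cumulant of any list of preactivations, NTKs, dNTKs and ddNTKs equals*
$$\sum_{\{e_1,\dots,e_k\}}\delta_{e_1}\cdots\delta_{e_k}\,\mathcal T^{(\ell)}(e_1,\dots,e_k).$$
*The sum runs over the pairings of their lines, and $\delta_e$ is the Kronecker delta of the two neural indices in $e$. In particular, the cumulant vanishes if the number of lines is odd.*

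*(b) A tensor vertex with $m$ pairs is $O(n^{-w(m)})$.*

*(c) For every $M\ge0$, the tensor $\mathcal T^{(\ell+1)}(e_1,\dots,e_k)$ is the sum of the connected diagrams of order at most $M$, up to an error $O(n^{-M-1})$.*

*Proof.* The proof is in Appendix B. It shows that all tensors are cumulants of one random covariance matrix, which is the average of (2) over a layer, and then expands in the fluctuations of that matrix. ∎

Only finitely many diagram shapes have order at most $M$, and their tensor vertices have at most $M+1$ pairs. In the first layer, all tensor vertices vanish. Iterating (c) therefore determines every joint cumulant, and hence every joint moment, to any order in $1/n$.

## 5 Applications

The three applications in [1] follow quickly. In the first two, all hidden widths equal $n$.

### 5.1 The Mean of the NTK

Take $k=M=1$ and $g_{(1^a,2^a)}=\Omega_{12}+C\sigma_1'\sigma_2'(z_1^az_2^a-\Theta_{12})$. Let $K^{\{1\}}$ and $\Theta^{\{1\}}$ be the coefficients of $1/n$ in the two means. With repeated Greek indices summed and the right side taken in layer $\ell$, the rules give
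$$\begin{aligned}\Theta^{\{1\}(\ell+1)}_{12}={}&C\langle\sigma_1'\sigma_2'\rangle\Theta^{\{1\}}_{12}+\tfrac12\langle\partial_\alpha\partial_\beta\Omega_{12}\rangle K^{\{1\}}_{\alpha\beta}+\tfrac18\langle\partial_\alpha\partial_\beta\partial_\gamma\partial_\delta\Omega_{12}\rangle V_{\alpha\beta\gamma\delta}\\&+C\langle\partial_\alpha\partial_\beta(\sigma_1'\sigma_2')\rangle\big(\tfrac12D_{\alpha\beta12}+F_{\alpha1\beta2}\big)+O(1/n).\end{aligned}$$

### 5.2 Stability at Criticality

Suppose that $C\langle\sigma'_\alpha\sigma'_\beta\rangle=1$ and $C\langle\partial_\gamma(\sigma'_\alpha\sigma_\beta)\rangle=\delta_{\beta\gamma}$ in layer $\ell$. These are the criticality conditions of [1]. Consider the coefficients of $n^{-r}$, $r\ge1$, in the tensors of preactivations and NTKs. Sort them by increasing $r$, then by decreasing $k$, then by increasing number of colors.

A coefficient of $n^{-r}$ can enter the next layer at the same order only through a diagram with $q=k$ and a single tensor vertex. That vertex has $m\ge k$ pairs, and the case $m=k$ contributes $\chi_{e_1}\otimes\dots\otimes\chi_{e_k}$. By the first four rows of the table in Appendix C, each $\chi_e$ is the identity plus terms with fewer colors.

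Hence each coefficient in layer $\ell+1$ equals its value in layer $\ell$ plus a polynomial in earlier coefficients. Its own perturbations propagate with factor one, which is criticality in the sense of [1].

### 5.3 Scale-Invariant Nonlinearities

Let $\sigma(z)=a_\pm z$ for $\pm z\ge0$, and put $\rho=(a_+^2+a_-^2)/2$. We use the variables $Z$ and $G$ of Appendix B. A centered Gaussian vector is symmetric under $Z\mapsto-Z$, so (7) gives the exact relations
$$\mathbb EG^{(\ell+1)}_{\alpha\alpha}=C\rho\,\mathbb EG^{(\ell)}_{\alpha\alpha},\qquad\mathbb EG^{(\ell+1)}_{\alpha^a\alpha^a}=\rho\,\mathbb EG^{(\ell)}_{\alpha\alpha}+C\rho\,\mathbb EG^{(\ell)}_{\alpha^a\alpha^a}.$$
The value $\sigma'(0)$ plays no role, because induction on (7) shows that $G_{\alpha\alpha}=0$ almost surely forces $G_{\alpha^a\alpha^a}=0$. These relations are the diagonal of (1). The diagonal of the mean NTK therefore equals $\Theta^{(\ell)}_{\alpha\alpha}$ at every width.

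## 6 Limitations

The proof relies on Gaussian weights and does not cover the orthogonal ensemble of [2]. The expansion is asymptotic at fixed depth, and we claim neither convergence nor uniformity in depth. For non-smooth activations, we require the kernels $K^{(\ell)}$ to be invertible.

## A Cumulants and Gaussian Expectations

Moments and joint cumulants are related by [13]
$$\mathbb E\prod_{s\in X}Y_s=\sum_{\pi\in\mathcal P(X)}\prod_{H\in\pi}\mathbb E^c[Y_s:s\in H].\tag{4}$$

**Lemma 1.** *Suppose that $u(X)=\sum_{\pi\in\mathcal P(X)}\prod_{H\in\pi}v(H)$ in a commutative ring, for all nonempty subsets $X$ of a finite set. Then $v$ is obtained from $u$ by the polynomials that express cumulants through moments.*

*Proof.* Solve for $v(X)$ by induction on $|X|$. The relations are the same as (4). ∎

**Lemma 2.** *Let $\Phi$ be a polynomial in the dashed variables whose coefficients are polynomially bounded measurable functions of the solid variables. Let $\mathbf K$ be a covariance matrix with no solid–dashed entries. Assume that $\Phi$ is smooth with polynomially bounded derivatives, or that the solid block of $\mathbf K$ is invertible.*

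*Then $\langle\Phi(z+y)\rangle_{\mathbf K}$ is smooth in $y$. For each $N$ there are $c_N$ and $N'$ such that, whenever $\mathbf K+\Delta$ is positive semidefinite,*
$$\Big|\langle\Phi\rangle_{\mathbf K+\Delta}-\sum_{p<N}\frac1{p!}\langle\mathcal D^p\Phi\rangle_{\mathbf K}\Big|\le c_N\|\Delta\|^N(1+\|\Delta\|)^{N'},\qquad\mathcal D=\frac12\sum_{\lambda,\lambda'}\Delta_{\lambda\lambda'}\partial_\lambda\partial_{\lambda'}.\tag{5}$$

*Proof.* In the smooth case, the Gaussian interpolation formula (Price's theorem [14]) states that
$$\frac{d}{d\tau}\langle\Phi\rangle_{\mathbf K+\tau\Delta}=\langle\mathcal D\Phi\rangle_{\mathbf K+\tau\Delta},\qquad 0\le\tau\le1.$$
It also holds for singular covariances. Taylor's theorem in $\tau$ gives (5).

The second case reduces to the first. Let $\Pi$ be the coordinate projection onto the dashed variables. Gaussian smoothing is invertible on polynomials, so $\Phi(y)=\langle\tilde\Phi(z+y)\rangle_\Pi$ for some $\tilde\Phi$ of the same type. Choose $\varepsilon>0$ with $\mathbf K+\Pi\ge2\varepsilon\mathbb 1$. The function $\Phi_\varepsilon(y)=\langle\tilde\Phi(z+y)\rangle_{\varepsilon\mathbb 1}$ is smooth with polynomially bounded derivatives. For operator norm $\|\Delta\|\le\varepsilon$,
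$$\langle\Phi(z+y)\rangle_{\mathbf K+\Delta}=\langle\Phi_\varepsilon(z+y)\rangle_{\mathbf K+\Pi-\varepsilon\mathbb 1+\Delta},$$
so the smooth case applies. For $\|\Delta\|>\varepsilon$, (5) holds because its left side is polynomially bounded in $\|\Delta\|$. ∎

## B Proof of the Main Theorem

Let $d\le3$ be the highest derivative order in the given observables. Lines now range over all $(\alpha,I)$ in which $I$ consists of at most $d$ of the colors in use. All moments below are finite by polynomial growth.

### Step 1: Conditional Gaussianity

For each color $c$, take an independent standard Gaussian vector $\xi^c$ in parameter space, called a *probe*. Define
$$Z^{I,(\ell)}_{i,\alpha}=\Big(\prod_{c\in I}\xi^c\cdot\nabla_\theta\Big)z^{(\ell)}_{i,\alpha},$$
and collect these into a vector $Z_i^{(\ell)}$ indexed by lines. Let $\xi^c_{ij}$ be the component of $\xi^c$ along $W^{(\ell+1)}_{ij}$. The product and chain rules give
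$$Z^{I,(\ell+1)}_{i,\alpha}=\frac1{\sqrt{n_\ell}}\sum_j\Big(W^{(\ell+1)}_{ij}\,\sigma_\alpha^I(Z_j^{(\ell)})+\sum_{c\in I}\xi^c_{ij}\,\sigma_\alpha^{I\setminus c}(Z_j^{(\ell)})\Big).\tag{6}$$
Condition on the weights and probes of layers $1,\dots,\ell$. By (6), the vectors $Z_i^{(\ell+1)}$ are then independent centered Gaussians with common covariance
$$G_e^{(\ell+1)}=\frac1{n_\ell}\sum_jg_e(Z_j^{(\ell)}),\tag{7}$$
where $g$ is given by (2). The matrix $G^{(1)}$ is deterministic. It has a solid block $K^{(1)}$, a block $\Theta^{(1)}$ for each single color, and zeros elsewhere.

The reflection $\xi^c\mapsto-\xi^c$ preserves the joint law and flips the sign of each $Z^I$ with $c\in I$. This gives the **parity rule**: a cumulant of entries of $G$ vanishes if some color occurs on an odd number of its lines.

### Step 2: Every Tensor Is a Cumulant of $G$

Let $O_s$ be the given observables in one layer, and let $X$ be any subset of them. Each of their colors occurs on exactly two lines, and $\mathbb E\,\xi^c_\mu\xi^c_\nu=\delta_{\mu\nu}$. Hence $\prod_{s\in X}O_s$ is the average over the probes of the product of the corresponding $Z$'s. Wick's theorem, applied conditionally, and (4) give
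$$\mathbb E\prod_{s\in X}O_s=\sum_{\text{pairings }\omega}\mathbb E\prod_{e\in\omega}\delta_eG_e=\sum_\omega\sum_{\pi\in\mathcal P(\omega)}\prod_{H\in\pi}\mathbb E^c[\delta_eG_e:e\in H].$$
By parity, a block $H$ with nonzero cumulant contains both lines of every color that it meets. Observables are connected trees, so $H$ consists of whole observables.

The right side is therefore a sum over partitions of $X$, with a separate sum over pairings in each block. Lemma 1 identifies the joint cumulant of the observables as $\sum_\omega\mathbb E^c[\delta_eG_e:e\in\omega]$. When distinct pairs have distinct neural indices, only one pairing survives. Thus, for every paired forest,
$$\mathcal T^{(\ell)}(e_1,\dots,e_k)=\mathbb E^c[G^{(\ell)}_{e_1},\dots,G^{(\ell)}_{e_k}].\tag{8}$$
This proves (a).

### Step 3: The Diagrams

Define covariance matrices by $\mathbf K^{(1)}=G^{(1)}$ and $\mathbf K^{(\ell+1)}=\langle g\rangle_{\mathbf K^{(\ell)}}$. By induction they are invariant under the reflections of Step 1, so their entries between different color sets vanish. By (1) and (2), their blocks for $I=\emptyset$ and $I=\{c\}$ are $K^{(\ell)}$ and $\Theta^{(\ell)}$.

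Put $\Delta=G^{(\ell)}-\mathbf K^{(\ell)}$. We prove by induction on $\ell$ that
$$\mathbb E^c[\Delta_{f_1},\dots,\Delta_{f_m}]=O(n^{-w(m)})\tag{9}$$
for all $m$ and all pairs of lines, whether or not they form a forest. In the first layer, $\Delta=0$. Assume (9) in layer $\ell$. Since $w(m)\ge m/2$, formula (4) gives $\mathbb E\|\Delta\|^N=O(n^{-N/2})$ for every even $N$.

Fix arbitrary pairs $e_1,\dots,e_k$ and neural indices $j_1,\dots,j_k$, and let $Y_s=g_{e_s}(Z^{(\ell)}_{j_s})$. Given $G^{(\ell)}$, the at most $k$ neurons involved are independent Gaussians with covariance $\mathbf K^{(\ell)}+\Delta$. Apply Lemma 2 to them with $N=2M+2$, and average over $\Delta$. For each $X\subseteq\{1,\dots,k\}$, this yields
$$\mathbb E\prod_{s\in X}Y_s=\sum_{p<N}\frac1{2^pp!}\sum_{f_1,\dots,f_p}\mathbb E[\Delta_{f_1}\cdots\Delta_{f_p}]\;\partial_{f_1}\cdots\partial_{f_p}\Big\langle\prod_{s\in X}g_{e_s}(z_{j_s}+y_{j_s})\Big\rangle_{\mathbf K^{(\ell)}}\Big|_{y=0}+O(n^{-M-1}).\tag{10}$$
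Here the $z_j$ are independent and $\partial_{(\lambda,\lambda')}=\sum_j\partial^2/\partial y_{j,\lambda}\partial y_{j,\lambda'}$. The error is uniform in the $j_s$, since only their pattern of coincidences matters.

Now apply (4) to both expectations on the right.

- The blocks of the first expectation are tensor vertices, with values $\mathbb E^c[\Delta_f,\dots]$.
- The blocks of the second are propagators, with covariance $\mathbf K^{(\ell)}$. By independence, such a block vanishes unless its neural indices agree.
- The product rule assigns each derivative to one propagator.

So (10) is the sum of all diagrams on the cubic vertices in $X$, without the factors $1/n_\ell$. A diagram of weight $w$ is $O(n^{-w})$ by (9), and it has $p\le2w$. We may therefore keep exactly the diagrams with $w\le M$.

Weights add over connected components, and values multiply. Indeed, if the components have $p_1,p_2,\dots$ internal pairs, the $p!/\prod_t p_t!$ ways to distribute the numbers turn $1/p!$ into $\prod_t1/p_t!$. Every component contains a cubic vertex.

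Lemma 1 thus applies to the formal series graded by weight, with $u$ the sum of all diagrams and $v$ the sum of the connected ones. A cumulant is a polynomial in moments, and any product of diagrams of total weight above $M$ is $O(n^{-M-1})$. Hence
$$\mathbb E^c[Y_1,\dots,Y_k]=\sum(\text{connected diagrams of weight}\le M)+O(n^{-M-1}).\tag{11}$$

### Step 4: Power Counting

By (7) and multilinearity, $\mathbb E^c[G^{(\ell+1)}_{e_1},\dots,G^{(\ell+1)}_{e_k}]$ is the average of (11) over $j_1,\dots,j_k$. The fraction of tuples with $q$ distinct values is $O(n^{q-k})$. The terms of order $r$ therefore contribute $O(n^{-r})$, and
$$\mathbb E^c[G^{(\ell+1)}_{e_1},\dots,G^{(\ell+1)}_{e_k}]=\sum(\text{connected diagrams of order}\le M)+O(n^{-M-1}).\tag{12}$$

A propagator involves one neural index, and a tensor vertex with $m$ pairs involves at most $m$. To connect $q$ distinct indices, the tensor vertices must satisfy $\sum(m-1)\ge q-1$. Every connected diagram therefore has order at least
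$$(k-q)+(q-1)=k-1.$$
For $k=1$, the only diagram of order zero is $\langle g_{e_1}\rangle_{\mathbf K^{(\ell)}}=\mathbf K^{(\ell+1)}_{e_1}$. This proves (9) in layer $\ell+1$ and closes the induction. Together with (8), it proves (b).

### Step 5: Removing the Probes

Now let $e_1,\dots,e_k$ form a forest. It remains to check that the diagrams in (12) use only the objects allowed by rules (iii) and (iv).

Expand the decorations into monomials in the dashed variables. By (2), each choice of monomials arises from the external forest by two operations. An edge may be deleted, which is the second term of (2). A node may be split by partitioning its colors, which is the chain rule. Neither operation creates a cycle or increases the number of edges in a component. The dashed factors therefore again form trees with at most three edges.

A colored internal line differentiates away one dashed factor with the same label, or gives zero. The colored lines of a tensor vertex are thus a subset of these factors, and by parity they make up whole trees. Together with the solid lines of the vertex, they form a forest. By (8), the vertex has the value stated in rule (iv).

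The remaining dashed factors are independent of the solid variables and are contracted by Wick's theorem. A contraction requires equal color sets. Two nodes of a forest share at most one color, so only the blocks $\Theta^{(\ell)}$ occur. We may therefore replace $\mathbf K^{(\ell)}$ by the covariance of rule (iii). Now (8) and (12) give (c). ∎

## C The Original Vertices and the Recursions at Order $1/n$

This appendix translates the result into the notation of [1]. It is not needed for the proof of Theorem 2.

**Vertices.** Let $e=((\alpha,I),(\beta,J))$ be a pair of lines from a forest, so that $|I\cap J|\le1$. Put
$$\Gamma^{rs}=C\sigma_\alpha^{[r]}\sigma_\beta^{[s]},\qquad\Omega^{rs}=\sigma_\alpha^{[r]}\sigma_\beta^{[s]}+\Theta_{\alpha\beta}\Gamma^{r+1,s+1}.$$
Let colons denote the replacement of $z_\alpha^cz_\beta^c$ by $z_\alpha^cz_\beta^c-\Theta_{\alpha\beta}$ wherever this product occurs. Then (2) reads
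$$g_e=\sum_{\substack{\pi\in\mathcal P(I)\\ \pi'\in\mathcal P(J)}}\Gamma^{|\pi||\pi'|}\,{:}z_\alpha^\pi z_\beta^{\pi'}{:}\;+\sum_{c\in I\cap J}\ \sum_{\substack{\pi\in\mathcal P(I\setminus c)\\ \pi'\in\mathcal P(J\setminus c)}}\Omega^{|\pi||\pi'|}\,z_\alpha^\pi z_\beta^{\pi'}.\tag{13}$$
Each of the nineteen cubic vertices in [1, Appendix D] occurs in (13), with the dashed variables drawn as dashed lines. For $(r,s)\ne(0,0)$, the two summands of $\Omega^{rs}$ are drawn there separately. The decorations $\Gamma^{00}$ and $\Omega^{00}$ are centered there, which only removes the diagram of order zero.

**Selection rules.** Rules (a), (c) and (d) of [1] are contained in (iii) and (iv). Rules (b) and (e) say that a colored internal line removes a dashed line with the same label, respecting the pairs. Rule (f) is Wick's theorem for the remaining dashed lines. It excludes contractions within one vertex because these have already been moved into $\Omega^{rs}$.

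**The two supplements.** The list in [1] has, for example, no vertex joining the triple line of the dd$_{\rm I}$NTK to a preactivation. Yet (7) and (8) give
$$\mathcal T^{(2)}\big((0^{abc},4),(1^a,5),(2^b,3^c)\big)=\frac{C^3}{n_1^2}\,\Theta^{(1)}_{01}\Theta^{(1)}_{02}\Theta^{(1)}_{03}\,\langle\sigma_0'''\sigma_1'\sigma_2'\sigma_3'\sigma_4\sigma_5\rangle_{K^{(1)}}.$$
This is nonzero for $\sigma(z)=z^3$ and equal nonzero inputs. So the list has to be completed, as it is in (13).

Similarly, the single-input preactivation tensor with four pairs in layer 2 equals $n_1^{-3}(\langle\Delta g^4\rangle-3\langle\Delta g^2\rangle^2)$. So factorized terms have to be subtracted from propagators when computing cumulants. For moments, plain Gaussian expectations can be used: this is (10), with one propagator for each distinct neural index.

**The recursions.** We write $\chi_e=\sum_f\chi_e^f\,f$ as a formal combination of unordered pairs. A term of (13) contributes to $\chi_e$ only if the two derivatives remove all its dashed factors. Let $h_e$ be the coefficient of the term with exactly one single-colored factor for each unshared color, and no other dashed factor. Reading off (13), with $\gamma$ and $\delta$ summed, gives:

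| $e$ | $h_e$ | $\chi_e$ |
|---|---|---|
| $(\alpha,\beta)$ | $\Gamma^{00}$ | $\frac12\langle\partial_\gamma\partial_\delta\Gamma^{00}\rangle\,(\gamma,\delta)$ |
| $(\alpha^a,\beta)$ | $\Gamma^{10}$ | $\langle\partial_\gamma\Gamma^{10}\rangle\,(\alpha^a,\gamma)$ |
| $(\alpha^a,\beta^b)$ | $\Gamma^{11}$ | $\langle\Gamma^{11}\rangle\,e$ |
| $(\alpha^a,\beta^a)$ | $\Omega^{00}$ | $\langle\Gamma^{11}\rangle\,e+\frac12\langle\partial_\gamma\partial_\delta\Omega^{00}\rangle\,(\gamma,\delta)$ |
| $(\alpha^{ab},\beta)$ | $\Gamma^{20}$ | $\langle\partial_\gamma\Gamma^{10}\rangle\,(\alpha^{ab},\gamma)+\langle\Gamma^{20}\rangle\,(\alpha^a,\alpha^b)$ |
| $(\alpha^{ab},\beta^a)$ | $\Omega^{10}$ | $\langle\Gamma^{11}\rangle\,e+\langle\partial_\gamma\Omega^{10}\rangle\,(\alpha^b,\gamma)$ |
| $(\alpha^{ac},\beta^b)$ | $\Gamma^{21}$ | $\langle\Gamma^{11}\rangle\,e$ |
| $(\alpha^{ac},\beta^{bc})$ | $\Omega^{11}$ | $\langle\Gamma^{11}\rangle\,e+\langle\Omega^{11}\rangle\,(\alpha^a,\beta^b)$ |
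| $(\alpha^{abc},\beta^a)$ | $\Omega^{20}$ | $\langle\Gamma^{11}\rangle\,e+\langle\partial_\gamma\Omega^{10}\rangle\,(\alpha^{bc},\gamma)+\langle\Omega^{20}\rangle\,(\alpha^b,\alpha^c)$ |

The second term of (3) is $\mathcal T^{(\ell)}(\chi_{e_1},\chi_{e_2})$, expanded bilinearly. The first term is $n_\ell^{-1}\langle h_{e_1}h_{e_2}\rangle$ times one factor $\Theta_{\alpha\beta}$ for each color that joins a line $\alpha$ of $e_1$ to a line $\beta$ of $e_2$. If there is no such color, it is $n_\ell^{-1}\langle\Delta h_{e_1}\Delta h_{e_2}\rangle$.

With the pairs listed in Section 3, these are the eleven recursions displayed in [1], apart from misprints there. For instance, the $B$-term in the recursion for $P$ contains $\langle\sigma_0''\sigma_3\rangle$, where [1] prints $\langle\sigma_0''\sigma_0\rangle$.
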